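# Optimal Leading Coefficients of Arithmetic and IO Complexity for a ⟨3,3,3;23⟩-Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Jiang, Shao and Xu implemented a ⟨3,3,3;23⟩-algorithm with leading terms $2n^{\log_3 23}$ in arithmetic complexity and $14n^{\log_3 23}M^{-1/2}$ in IO complexity, where $M$ is the size of fast memory. We lower the coefficient 14 to $2+o(1)$ as $M\to\infty$, keeping the arithmetic coefficient 2 and using $O(n^2)$ space. For an explicit ⟨3,3,3;23⟩-algorithm we prove that both coefficients are optimal. The lower bounds hold over every field, for all programs that form each product of this algorithm once, with arbitrary linear encoding and decoding.

We also treat general base algorithms, with an arithmetic coefficient arbitrarily close to the best possible for their products. For large memories that just fit a subproblem, we bring the coefficient of $n^{\omega_0}M^{1-\omega_0/2}$ arbitrarily close to $6\cdot3^{\omega_0/2-1}$, where $\omega_0$ is the exponent of the algorithm. If the products are linearly independent, we come within a factor $M^\varepsilon$ of their optimal IO complexity for all large $M\le n^2$.

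## 1 Introduction

Since Strassen [17], fast matrix multiplication has been built from ⟨$n_0,n_0,n_0;t$⟩-algorithms, which multiply $n_0\times n_0$ matrices with $t$ products. For $n=n_0^k$, such an algorithm prescribes $t^k=n^{\omega_0}$ products. It does not prescribe how to compute their factors, how to combine them, or in which order to work. These choices determine the leading coefficient of the arithmetic complexity. They also determine the IO complexity, the number of words moved between slow memory and a fast memory of size $M$.

### 1.1 Previous Research

The usual recursion has IO complexity $O(n^{\omega_0}M^{1-\omega_0/2})$. Ballard, Demmel, Holtz and Schwartz [2] proved a matching lower bound for a class of recursive computation graphs.

Cenk and Hasan [4], Karstadt and Schwartz [9], and Beniamini and Schwartz [3] reduced the arithmetic coefficient by reorganizing the linear operations. The last paper reaches coefficient 2 for a ⟨3,3,3;23⟩-algorithm, with much more IO. Alman and Yu [1] reduced the arithmetic coefficient for large base algorithms.

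The closest work is that of Wu, Jiang, Shao and Xu [18]. They postpone a group of products whose factors span small spaces. This gives arithmetic coefficient 2 together with the IO term $14n^{\log_3 23}M^{-1/2}$, which is below the recursive bound. Their Corollary 4 also gives a second term, of order $n^{2.85403}M^{-0.4269}$, which dominates until $n\approx M^{3800}$. They prove no matching lower bound.

IO lower bounds based on ranks of factors were developed in [15, 8]. For classical multiplication, the optimal leading IO term is $2n^3/\sqrt M$ [14].

Smaller exponents are available if the products may be changed. Kauers, Moosbauer and Wood [11], following Schönhage [13], merge products that share a factor and obtain exponent 2.843 from a $3\times3$ scheme over any field. Over $\mathbb C$, the exponent of matrix multiplication is at most $9/4$ [12]. Like [3, 4, 9, 18], this paper concerns the cost of a given base algorithm and claims no new exponent.

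### 1.2 Our Contribution

An *implementation* forms each prescribed product once and may use any linear operations before and after the products (Definition 1). The methods of [3, 4, 9, 18] are implementations in this sense.

**Theorem 1.** *Consider the ⟨3,3,3;23⟩-algorithm in the Appendix, over any field. Let $n=3^k$ and $M\ge4$.*

*(a) It has an implementation with $O(n^2)$ space, arithmetic complexity $2n^{\log_3 23}+O(n^{\log_3 22})$, and IO complexity at most*
$$\frac{2n^{\log_3 23}}{\lfloor\sqrt M\rfloor-1}+O(n^{\log_3 22}).$$

*(b) Every implementation of it has arithmetic complexity at least $2n^{\log_3 23}-n^2$ and IO complexity at least*
$$\frac{2n^{\log_3 23}}{\sqrt M}-3M.$$

The optimal IO complexity is therefore $(2+o(1))n^{\log_3 23}/\sqrt M$ when $M\to\infty$ and $n\ge M^{12.4}$. The same leading terms are achievable for the base algorithm of [18] (Theorem 2). We prove the IO lower bound only for the algorithm in the Appendix.

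**Table 1.** ⟨3,3,3;23⟩-algorithms, with $\omega_0=\log_3 23\approx2.85405$. Earlier bounds are taken from [18].

| Method | Arithmetic | Leading IO term | Leads from about |
|---|---|---|---|
| [9] | $6.58n^{\omega_0}+O(n^2\log n)$ | $31.5n^{\omega_0}M^{-0.427}$ | |
| [3] | $2n^{\omega_0}+O(n^{2.727})$ | $O(n^{\omega_0}M^{-0.046})$ | |
| [18] | $2n^{\omega_0}+O(n^{2.85396})$ | $14n^{\omega_0}M^{-1/2}$ | $n=M^{3800}$ |
| Theorem 2, algorithm of [18] | $2n^{\omega_0}+O(n^{2.8406})$ | $2n^{\omega_0}M^{-1/2}$ | $n=M^{37.1}$ |
| Theorem 1 | $2n^{\omega_0}+O(n^{2.8136})$ | $2n^{\omega_0}M^{-1/2}$, optimal | $n=M^{12.4}$ |

Two further results need no shared factors. In both, the arithmetic coefficient is within $\varepsilon$ of the optimum over all implementations.

Theorem 3 gives the IO coefficients in Table 2. They apply when $M$ is slightly above $3n_0^{2j}$, with $j$ and $n^2/M$ large. The earlier figures likewise ignore the rounding of the recursion depth. We do not claim that these coefficients are optimal.

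**Table 2.** Coefficient of $n^{\omega_0}M^{1-\omega_0/2}$ in the IO complexity.

| Base algorithm | Earlier value | Theorem 3 |
|---|---|---|
| Strassen's ⟨2,2,2;7⟩ | 18.70 [9] | 6.24 |
| ⟨3,2,3;15⟩ | 32.04 [18] | 9.37 |
| ⟨2,3,4;20⟩ | 26.32 [18] | 9.46 |
| ⟨6,3,3;40⟩ | 36.58 [18] | 9.19 |

Theorem 4 covers every base algorithm with linearly independent products. For all large $M\le n^2$, a suitable grouping gives IO within a factor $M^\varepsilon$ of the optimum. The proof shows that the grouping exists, but gives no efficient way to find it.

### 1.3 Organization

Section 2 defines the model and proves a rank inequality. Section 3 gives the algorithms, and Section 4 analyzes them. Section 5 proves Theorem 1.

## 2 Preliminary

Fix a field $F$. Put $d=n_0^2$, $n=n_0^k$ and $[t]=\{0,\dots,t-1\}$. A *base algorithm* consists of nonzero vectors $u_i,v_i,w_i\in F^d$ such that
$$f(A,B):=\sum_{i\in[t]}u_i(A)\,v_i(B)\,w_i=AB.$$
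We call the three families *sides* 1, 2, 3, and also write them as $x_i^1,x_i^2,x_i^3$. Each side spans $F^d$, and $t>d$. As in [18], a rectangular algorithm is replaced by its *symmetrization*, the Kronecker product of its three cyclic shifts [7].

For a word $I\in[t]^j$, let $x_I^s=x_{I_1}^s\otimes\dots\otimes x_{I_j}^s$. For $S\subseteq[t]^j$, let $r_s(S)$ be the rank of $\{x_I^s:I\in S\}$.

The algorithm is *irredundant* if the bilinear forms $u_i\otimes v_i$ are linearly independent. Otherwise one product can be deleted. Constants in $O(\cdot)$ never depend on $n$ or $M$.

**Definition 1.** An *implementation* is a straight-line program computing $AB$ with three types of values: linear forms in $A$, linear forms in $B$, and linear combinations of products.

- It may add or subtract values of the same type, and multiply a value by a constant.
- It multiplies values of type 1 by values of type 2. Up to nonzero scalars, these multiplications form each product $u_I(A)v_I(B)$, $I\in[t]^k$, exactly once.
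- Operands and results lie in a fast memory of $M$ cells. The input starts, and the output ends, in slow memory.

Its *arithmetic complexity* counts the operations above. Its *IO complexity* counts loads and stores. Linear values may be recomputed.

For an irredundant algorithm, correctness forces the product indexed by $I$ to enter the output with coefficient $w_I$.

**Definition 2.** A *factorization* of a group $S\subseteq[t]^j$ writes the matrix with rows $x_I^s$, $I\in S$, as $L_S^s\Phi_S^s$, for each side $s$. Here $\Phi_S^s$ has $e_s(S)$ rows, and either $e_s(S)<d^j$ or $\Phi_S^s$ is the identity. With $\odot$ the entrywise product, put
$$f_S(a,b)=(L_S^3)^T(L_S^1a\odot L_S^2b).$$

One can always take $e_s(S)=r_s(S)$. Collecting products by groups gives the following identity.

**Observation 1.** For a partition $\Pi$ of $[t]^j$,
$$f^{\otimes j}(A,B)=\sum_{S\in\Pi}(\Phi_S^3)^Tf_S(\Phi_S^1A,\Phi_S^2B).$$

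**Definition 3.** A group $S\subseteq[t]$ is *classical* if it can be indexed by $(a,b,c)\in[p]\times[q]\times[r]$ so that $u$ depends only on $(a,b)$, $v$ only on $(b,c)$, and $w$ only on $(a,c)$. We require $pq,qr,pr<d$. We factor it with $(e_1,e_2,e_3)=(pq,qr,pr)$, so that $f_S$ is classical $p\times q$ by $q\times r$ multiplication.

A partition has *width at most $\rho$* if $\sum_Se_s(S)\le\rho$ on every side.

Singletons and pairs sharing a factor are classical. We use two partitions into classical groups.

1. Suppose three disjoint pairs share a factor on sides 1, 2 and 3 respectively. Together with singletons, they give width $t-1$.
2. Suppose two of the $t_0$ products of an algorithm share a factor. Partition each cyclic shift into this pair and singletons. The product partition of the symmetrization has width $t_0^2(t_0-1)$.

**Definition 4.** A *flag* is a sequence of matrices $T_1,T_2,\dots$ such that no $u_i$ vanishes on all of them. The *level* of $i$ is the least $l$ with $u_i(T_l)\ne0$. Indices of equal level form a *class*. A set $J\subseteq[t]^2$ is *free* if the vectors $v_i\otimes w_{i'}$, $(i,i')\in J$, are linearly independent.

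The next lemma adapts the Cauchy–Schwarz proof of the Loomis–Whitney inequality to ranks.

**Lemma 1.** *Suppose there are $m$ flags and free sets $J_1,\dots,J_m$ with the following property. For every $(i,i')$, the number of flags giving $i$ and $i'$ the same level is at most the number of sets $J_e$ containing $(i,i')$. Then, for every $k$ and every $S\subseteq[t]^k$,*
$$|S|^2\le r_1(S)\,r_2(S)\,r_3(S).$$

*Proof.* Assume $S\ne\emptyset$. Choose $e_1,\dots,e_k\in\{1,\dots,m\}$ independently and uniformly. Label each word $I$ by the vector whose $l$-th entry is the level of $I_l$ in flag $e_l$.

To each label associate the Kronecker product of the corresponding flag matrices. The form $u_I$ is nonzero on the matrix of its own label. It vanishes on the matrix of every lexicographically smaller label. Hence words with distinct labels have independent forms $u_I$, and $S$ has at most $r_1(S)$ labels. By Cauchy–Schwarz, the number $X$ of pairs in $S^2$ with equal labels is at least $|S|^2/r_1(S)$.

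Let $Y$ count the pairs $(I,I')\in S^2$ with $(I_l,I'_l)\in J_{e_l}$ for all $l$. A tensor product of independent families is independent, so these pairs give independent vectors $v_I\otimes w_{I'}$. The vectors lie in a space of dimension $r_2(S)r_3(S)$. Thus $Y\le r_2(S)r_3(S)$.

For a fixed pair $(I,I')$, the probabilities of being counted by $X$ and by $Y$ are products over the $k$ positions. The hypothesis compares them factor by factor. Therefore $\mathbb EX\le\mathbb EY$. ∎

## 3 The Design of the Algorithms

Fix a partition $\Pi$ of $[t]^j$, and write $k=jm+h$. Algorithm 1 applies Observation 1 to $m$ successive factors $f^{\otimes j}$. The idea of postponing a group comes from [18]. Here every group is postponed, and the resulting Kronecker product is evaluated as a whole.

**Algorithm 1: Split$(S_1,\dots,S_l;A,B,C)$.** This adds the value of $f_{S_1}\otimes\dots\otimes f_{S_l}\otimes f^{\otimes(k-jl)}$ at $(A,B)$ to $C$. If $l=m$, call a leaf procedure. Otherwise, for each $S\in\Pi$:

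1. Apply $\Phi_S^1$ and $\Phi_S^2$ along tensor factor $l+1$, obtaining $A'$ and $B'$. Set $C'=0$.
2. Call Split$(S_1,\dots,S_l,S;A',B',C')$.
3. Apply $(\Phi_S^3)^T$ along that factor of $C'$, add the result to $C$, and discard the new arrays.

When $\Phi_S^s$ is the identity, pass the existing array instead of making a new one. The case $j=1$ with singleton groups is *plain recursion*.

For classical groups and $h=0$, every leaf is a classical matrix product. We evaluate it by the standard blocked schedule (see [14]).

**Algorithm 2: Classical leaf.** Put $b=\lfloor\sqrt M\rfloor-1$. For each block of $C$ of size at most $b\times b$:

1. Load the block.
2. For each inner index, load the matching column segment of $A$. Load the matching entries of $B$ one at a time, and update the block.
3. Store the block.

This needs $b^2+b+2\le M$ cells.

**Algorithm 3: Resident leaf.** Load all three arrays. For each $I\in S_1$, apply row $I$ of $L^1_{S_1}$ and $L^2_{S_1}$ along the first factor. Recurse on $S_2,\dots,S_m$, and add the result to $C$ with the coefficients in row $I$ of $L^3_{S_1}$. Evaluate the innermost $f^{\otimes h}$ by an implementation with the fewest arithmetic operations. Finally store $C$.

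### 3.1 Filling fast memory with one subproblem

The following in-place procedure is the method of Dumas and Grenet [5], with a cutoff.

**Algorithm 4: InPlace.** This performs $C\leftarrow C+AB$ on matrices of order $n_0^j$ and restores $A$ and $B$. View each matrix as $d$ blocks. For each $i\in[t]$, fix invertible $d\times d$ matrices $G_1,G_2$ with first rows $u_i,v_i$, and $G_3$ with first column $w_i$, and do the following.

1. Apply $G_1,G_2,G_3^{-1}$ to the blocks of $A,B,C$.
2. Recurse on the three first blocks.
3. Undo the three transformations.

When $\lfloor\sqrt j\rfloor$ levels remain, use an implementation with the fewest arithmetic operations.

Now consider a leaf of plain recursion with $g+j$ levels left. It has $t^g$ subproblems $A_IB_I$, $I\in[t]^g$, on blocks of $d^j$ words.

**Algorithm 5: Batch leaf.** Write all blocks $A_I,B_I$ in one pass over $A,B$. Multiply each pair in fast memory by InPlace and store the result. Combine all results in one pass.

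A linear relation lets us omit most of these writes. Call distinct indices $a,b$ *linked* if, on each side $s$,
$$x_a^s=\alpha_sx_b^s+\beta_sx_{c_s}^s\qquad\text{for some }c_s\notin\{a,b\},\ \alpha_s\ne0.$$
In the usual numbering of Strassen's algorithm, 1 and 2 are linked: $u_1=u_2-u_6$, $v_1=v_2+v_5$ and $w_1=-w_2+w_4$.

Fix linked $a,b$ and an integer $q\ge2$. Mark the positions of a word $I$ that hold $a$ or $b$. Let $\sigma(I)$ be the sum of the marked positions modulo $q$, a Varshamov–Tenengolts checksum. A marked position $l$ is *active* if $l\equiv\sigma(I)\pmod q$.

Exchanging $a$ and $b$ at active positions preserves the active positions, so it partitions $[t]^g$ into cubes. Order each cube by a Gray code. Let $D$ contain the words with $\sigma=0$ and the first and last word of every cube.

Suppose $I'$ follows $I$ and differs from it at position $l$. Let $K_s$ be $I$ with $c_s$ at position $l$. Then $\sigma(K_s)=0$, so $K_s\in D$. Moreover,
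$$x_I^s=\alpha'_sx_{I'}^s+\beta'_sx_{K_s}^s,\qquad\alpha'_s\ne0.\tag{1}$$

**Algorithm 6: Walking leaf.**

1. Write $A_K$, $B_K$ and a zero block $\widehat C_K$ for each $K\in D$.
2. For each cube, load the two blocks of its first word and set $G=0$.
3. At each word $I$, perform $G\leftarrow G+A_IB_I$ by InPlace.
4. To move to $I'$, use (1) to overwrite $A_I,B_I$ with $A_{I'},B_{I'}$, reading $A_{K_1}$ and $B_{K_2}$ word by word. Add $\beta'_3G$ to $\widehat C_{K_3}$, and replace $G$ by $\alpha'_3G$.
5. At the last word $I$ of a cube, add $G$ to $\widehat C_I$.
6. After all cubes, add $\sum_{K\in D}w_K\otimes\widehat C_K$ to $C$.

By (1), step 4 preserves $w_I\otimes G+\sum_Kw_K\otimes\widehat C_K$, where $I$ is the current word. Step 3 adds $w_I\otimes A_IB_I$ to this sum, so the algorithm is correct.

## 4 Complexity

### 4.1 Preliminary Estimates

**Lemma 2.** *If $\Pi$ has width at most $\rho$, where $\rho>d^j$, then Split uses $O(\rho^md^h)$ operations and transfers outside its leaves. It needs at most four fast cells and $O(n^2)$ slow cells. The constants may depend on $\Pi$ and $\rho$.*

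*Proof.* On each side, the arrays of all calls at depth $l$ have total size at most $\rho^ld^{k-jl}$. A call evaluates linear combinations of bounded length, one term at a time. Its cost is therefore proportional to the size of its arrays. The sum over $l$ is geometric.

Along a recursion path, each new array is at most $1-d^{-j}$ times as large as the previous array on its side. This gives the space bound. ∎

For lower bounds we combine the segments of Hong and Kung [6] with ranks, as in [15]. The choice of cut points below yields the sharp constant.

**Lemma 3.** *Suppose an implementation of an irredundant algorithm has IO complexity $Q$. Then $[t]^k$ can be partitioned into at most $(Q+3M)/(2M)$ sets $S$, each satisfying $r_1(S)+r_2(S)+r_3(S)\le3M$.*

*Proof.* At any time, let $a$ count the loads of types 1 and 2 so far, and let $b$ count the stores of type 3 so far. Let $c$ count the values of type 3 now in fast memory.

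The quantity $\phi=a+b+c$ starts at zero, rises by at most one per instruction, and never exceeds $Q+M$. Cut the program when $\phi$ first reaches $2M,4M,\dots$. This gives at most $(Q+M)/(2M)+1$ segments, each with $\Delta\phi\le2M$.

Let $S$ index the products formed in a segment. Their factors are spanned by the values present at its start or loaded during it. Thus
$$r_1(S)+r_2(S)\le M-c_{\rm start}+\Delta a.$$

Treat the products as indeterminates $y_I$, and set those outside $S$ to zero. The output becomes $\sum_{I\in S}y_Iw_I$. It is a linear function of the type 3 values stored during the segment or held in fast memory at its end. Hence
$$r_3(S)\le\Delta b+c_{\rm end}.$$
The two bounds add to $M+\Delta\phi\le3M$. ∎

### 4.2 Arithmetic Complexity

Let $\mathrm{op}(k)$ be the least arithmetic complexity of an implementation with unlimited fast memory.

**Lemma 4.** *The limit $\lambda=\lim_k\mathrm{op}(k)/t^k$ exists and is finite. For an irredundant algorithm, $\mathrm{op}(k)\ge2t^k-d^k$.*

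*Proof.* Plain recursion gives $\mathrm{op}(m+h)\le t^m(\mathrm{op}(h)+O(d^h))$. So the upper limit is at most $\mathrm{op}(h)/t^h+O((d/t)^h)$ for every $h$, and it equals the lower limit.

Join the result of every type 3 linear operation to its operands. The products start in $t^k$ different components, and an addition or subtraction merges at most two components. Every product reaches one of the $d^k$ outputs. Thus at least $t^k-d^k$ such operations accompany the $t^k$ multiplications. ∎

**Lemma 5.**

*(a) InPlace uses $(\lambda+o(1))t^j$ operations and $(3+o(1))d^j$ cells as $j\to\infty$.*

*(b) Suppose $e_s(S)=r_s(S)\le R$ for all groups and sides. Then Split with resident leaves uses $t^{k-h}(\mathrm{op}(h)+O(kd^h))$ operations and $O(kR^md^h+t^h)$ fast cells.*

*Proof.* (a) Put $h=\lfloor\sqrt j\rfloor$. The transformations are done one position at a time. They need $O(1)$ extra cells and $O(t^{j-h}d^h)=o(t^j)$ operations in total. The innermost calls use $t^{j-h}\mathrm{op}(h)$ operations and $O(t^h)=o(d^j)$ extra cells.

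(b) Since $e_s(S)\le|S|$, each of the $m$ levels inside a leaf costs $O(|S_1|\cdots|S_m|d^h)$ operations. The products $|S_1|\cdots|S_m|$ sum to $t^{k-h}$ over all leaves. Lemma 2 with $\rho=t^j$ covers the work outside the leaves. Each level of a leaf holds three arrays of at most $R^md^h$ words. ∎

### 4.3 IO Complexity

**Theorem 2.** *Suppose $[t]$ has a partition into classical groups of width at most $\rho$, where $d<\rho<t$. For $M\ge4$, Split with classical leaves uses $O(n^2)$ space, $2t^k+O(\rho^k)$ operations, and at most*
$$\frac{2t^k}{\lfloor\sqrt M\rfloor-1}+O(\rho^k)$$
*transfers.*

*Proof.* A leaf of shape $(p,q,r)$ performs $2pqr$ operations. Its number of transfers is
$$pq\lceil r/b\rceil+qr\lceil p/b\rceil+2pr\le\frac{2pqr}{b}+pq+qr+2pr.$$
Over all leaves, $pqr$ sums to $t^k$. Each of $pq$, $qr$ and $pr$ sums to at most $\rho^k$. Lemma 2 bounds the remaining work. ∎

When $M$ is large relative to $n$, the error term can be reduced.

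**Corollary 1.** *Suppose also that $d\rho^2>t^2$, and put $\theta=\ln(\rho/d)/\ln(d\rho^2/t^2)$. For fixed $\varepsilon>0$ and $4\le M\le n^2$, there is an implementation with at most $(2+\varepsilon)t^k+O(\rho^k)$ operations and IO complexity*
$$O\big(n^{\omega_0}M^{-1/2}+n^2(n^2/M)^\theta\big).$$

*Proof.* Choose an integer $K$ such that $h$ levels of Theorem 2 run in $Kd^h$ cells. Fix a large $h_0$, depending on $\varepsilon$. Take the largest $h\ge h_0$ with
$$d^h(t/\rho)^{2(k-h)}\le M/(K+5).$$
If none exists, then $\rho^k=O(t^k/\sqrt M)$, and Theorem 2 suffices.

Otherwise $h<k$. Run Theorem 2 for $k-h$ levels with blocks of $d^h$ words as entries. Multiply the blocks inside fast memory, again by Theorem 2. This takes $t^{k-h}(2t^h+O(\rho^h))\le(2+\varepsilon)t^k$ operations.

Besides the workspace, at least $4(t/\rho)^{2(k-h)}$ blocks fit in fast memory. So the IO complexity is $O(d^h\rho^{k-h})=O(n^2(\rho/d)^{k-h})$. Maximality of $h$ gives $(d\rho^2/t^2)^{k-h}=O(n^2/M)$, and the bound follows. ∎

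**Theorem 3.** *For a base algorithm, put $c=4$ if it has two linked indices, and $c=6$ otherwise. For every $\varepsilon>0$ there are $g$ and $j_0$ with the following property. Whenever $j\ge j_0$, $k\ge j+g$ and $M\ge(3+\varepsilon)d^j$, some implementation uses $O(n^2)$ space, at most $(\lambda+\varepsilon)t^k$ operations, and at most $(c+\varepsilon)t^{k-j}d^j$ transfers.*

*Proof.* Use plain recursion until $g+j$ levels remain. By Lemma 2 this costs $O((d/t)^g)\,t^{k-j}d^j$, with a constant independent of $g$.

A pass in Algorithm 5 or 6 handles one block position at a time, keeping the $d^g$ entries of $A$, $B$ or $C$ at that position in fast memory. It therefore moves each tabulated word once.

In a batch leaf, each of the $3t^g$ blocks is written once and read once. The leaf uses $(6t^g+O(d^g))d^j$ transfers.

In a walking leaf, each move reads two blocks and updates a third, using $4d^j$ transfers. The leaf uses $(4t^g+O(|D|+d^g))d^j$ transfers. In both counts the implied constants are absolute.

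It remains to bound $|D|$. In a uniformly random word, positions are marked independently with probability $2/t\in(0,1)$. Fix $q$ and let $g\to\infty$. The number of marked positions congruent to 1 is binomial and becomes uniform modulo $q$, so $\sigma$ does too. With probability tending to one, every residue class contains at least $g/(qt)$ marked positions. Hence the first and last words of cubes form a vanishing fraction of all words, and $|D|/t^g\to1/q$.

Choose $q$, and then $g$, large enough for the IO bound. With $g$ fixed, all work outside InPlace costs $O(t^{k-j}d^j)$ operations, and the tables occupy $O(d^j)$ cells. Lemma 5(a) completes the proof for large $j$. ∎

Taking $M=\lceil(3+\varepsilon)d^j\rceil$ gives a coefficient arbitrarily close to $c\cdot3^{\omega_0/2-1}$. These values, rounded up, form Table 2.

**Theorem 4.** *Fix an irredundant base algorithm and $0<\varepsilon\le1$. For all sufficiently large $M$ and all $n=n_0^k$ with $n^2\ge M$, some implementation uses $O(n^2)$ space and at most $(\lambda+\varepsilon)t^k$ operations, and has IO complexity at most $M^\varepsilon$ times the minimum over all implementations with these $n$ and $M$.*

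*Proof.* Let $N(j,R)$ be the least number of groups in a partition of $[t]^j$ with all ranks at most $R$. Products of partitions give $N(j+j',RR')\le N(j,R)N(j',R')$. By Fekete's lemma, for $\mu\ge0$,
$$\nu(\mu):=\lim_j\tfrac1j\ln N(j,e^{\mu j})=\inf_j\tfrac1j\ln N(j,e^{\mu j}).$$
The function $\nu$ is nonincreasing, and the same inequality makes it midpoint convex. Irredundancy gives $|S|\le r_1(S)r_2(S)$, so $\ln t-2\mu\le\nu(\mu)\le\ln t$. Hence $\nu$ is convex, with slopes in $[-2,0]$.

Put $L=\ln(3M)$ and $\Lambda(k)=e^{k\nu(L/k)}$. Every implementation has $Q\ge n^2\ge M$, so Lemma 3 gives
$$Q\ge\tfrac M2N(k,3M)\ge\tfrac M2\Lambda(k).\tag{2}$$

Let $\delta=\varepsilon/8$, and let $-\kappa$ be the slope of $\nu$ at zero. Choose $0<\mu_0\le\ln d$ such that $\nu(\mu)\le\ln t-(\kappa-\delta)\mu$ on $[0,\mu_0]$. Put $k_0=\lceil L/\mu_0\rceil$ and $\eta=\delta\mu_0/2$. Fix $j$ such that
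$$N(j,e^{\mu'j})\le e^{j(\nu(\mu')+\eta)}$$
for each of the finitely many multiples $\mu'$ of $\eta$ in $[0,2\ln d]$.

*Case 1: $k\le k_0$.* For large $M$, the number $\mu=L/k$ lies in $[\mu_0/2,2\ln d]$. Take a multiple $\mu'$ of $\eta$ in $(\mu-2\eta,\mu-\eta]$ and the corresponding partition. Its width is less than $\rho=e^{j(\mu'+\nu(\mu')+2\eta)}$. Since each side spans, $\rho>d^j$.

Run Split with resident leaves and $\sqrt k\le h<\sqrt k+j$. By Lemma 5(b), it uses $(\lambda+o(1))t^k$ operations and $e^{\mu'k+O(\sqrt k)}\le M$ fast cells. Its IO complexity is
$$O(\rho^md^h)\le e^{k(\mu+\nu(\mu)+5\eta)+O(\sqrt k)}\le(3M)^{1+6\delta}\Lambda(k),$$
because $\eta k\le\delta L$.

*Case 2: $k>k_0$.* Use plain recursion down to $k_0$ levels, and then Case 1. The extra cost $O(t^{k-k_0}d^{k_0})$ is negligible in the arithmetic and changes the IO by at most a constant factor. By the choice of $\mu_0$ and convexity,
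$$t^{k-k_0}\Lambda(k_0)\le t^ke^{-(\kappa-\delta)L}\le e^{\delta L}\Lambda(k).$$

In both cases the IO complexity is $O(M^{1+7\delta}\Lambda(k))$. Comparison with (2) proves the theorem. ∎

## 5 Example

The base algorithm of [18] is a symmetrization whose postponed group comes from a pair sharing a factor. Theorem 2 applies with $t=23^3$ and $\rho=22\cdot23^2$, giving the fourth row of Table 1. Corollary 1 applies with $\theta<0.4261$.

We now prove Theorem 1 for the algorithm in the Appendix.

**Upper bound.** We have $u_0=u_{17}$, $v_8=v_{20}$ and $w_4=w_{14}$. These pairs are disjoint, so Theorem 2 with $\rho=22$ proves part (a). Corollary 1 applies with $\theta<0.4240$.

**Two flags.** Let $E_0,\dots,E_8$ be the unit matrices in row-major order. The tables below list the flag matrices and their classes.

Within each class, the $v_i$ are independent and so are the $w_i$. The left factors in the third column form a basis for the span of the $v_i$. The fourth column is a basis for the span of the $w_i$. Thus linear combinations of the vectors $v_i\otimes w_{i'}$ within a class correspond bijectively to the displayed expressions, with unknown right factors in that span. We omit the sign $\otimes$.

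Both flags begin as follows.

| Matrix | Class | Expression | Right factors lie in the span of |
|---|---|---|---|
| $E_2$ | 0, 12, 17 | $B_6p_0+B_7p_1+B_8p_2$ | $C_0,\ C_1,\ C_2$ |
| $E_4+E_7$ | 8, 16, 21 | $B_3q_0+B_4q_1+B_5q_2$ | $C_3+C_6,\ C_4+C_7,\ C_5+C_8$ |
| $E_0+E_1+E_3+E_4-E_5$ | 14, 19, 22 | $\sum_{l=0}^2(B_l+B_{l+3}-B_{l+6})z_l$ | $C_0+C_3,\ C_1+C_4,\ C_2+C_5$ |

Flag 1 continues:

| Matrix | Class | Expression | Right factors lie in the span of |
|---|---|---|---|
| $E_6$ | 10, 11, 15, 18 | $B_0\alpha_0+B_1\alpha_1+B_2\alpha_2+B_6\alpha_3$ | $C_6,\ C_7,\ C_8,\ C_0+C_2$ |
| $E_8$ | 5, 6 | $B_7\beta_0+(B_8-B_2)\beta_1$ | $C_7,\ C_8$ |
| $E_0$ | 3, 13 | $(B_0-B_2)\gamma_0+B_1\gamma_1$ | $C_1,\ C_0-C_6$ |
| $E_7$ | 1, 7, 20 | $B_3\delta_0+(B_4-B_7)\delta_1+(B_5+B_7)\delta_2$ | $C_3,\ C_4,\ C_7-C_8$ |
| $E_5$ | 4, 9 | $B_6\eta_0+(B_8-B_5)\eta_1$ | $C_0+C_2+C_3,\ C_5$ |
| $E_1$ | 2 | $(B_0+B_1-B_2+B_4-B_7)\zeta$ | $C_0-C_1+C_3$ |

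Flag 2 continues:

| Matrix | Class | Expression | Right factors lie in the span of |
|---|---|---|---|
| $E_4-E_5$ | 1, 4, 9, 20 | $B_3\alpha_0+(B_4-B_7)\alpha_1+(B_8-B_5)\alpha_2+B_6\alpha_3$ | $C_3,\ C_4,\ C_5,\ C_0+C_2$ |
| $E_1$ | 2, 13 | $(B_0+B_1-B_2)\beta_0+(B_4-B_7)\beta_1$ | $C_1,\ C_0+C_3$ |
| $E_7$ | 5, 7 | $B_5\gamma_0+B_7\gamma_1$ | $C_4,\ C_7-C_8$ |
| $E_6-E_8$ | 6, 11, 15 | $(B_0-B_6)\delta_0+B_1\delta_1+(B_7+B_8-B_2)\delta_2$ | $C_6,\ C_7,\ C_8$ |
| $E_6$ | 10, 18 | $B_6\eta_0+B_2\eta_1$ | $C_8,\ C_6-C_0-C_2$ |
| $E_0$ | 3 | $(B_0-B_2)\zeta$ | $C_0-C_1-C_6$ |

The algorithm is irredundant. Indeed, substitute the matrices of flag 1 in order into a relation $\sum_i c_iu_i(A)v_i=0$. Independence of the $v_i$ within a class makes the coefficients vanish class by class.

**Two free sets.** Let $R_e$ be the set of ordered pairs of equal level in flag $e$. Neither set is free, since
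$$v_{12}\otimes w_{12}=(v_{10}+v_{18})\otimes(w_{15}-w_{10}),\tag{3}$$
$$v_{12}\otimes w_{12}=(v_4+v_9)\otimes(w_9-w_{20}).\tag{4}$$
We have $(18,15)\in R_1\setminus R_2$ and $(4,20)\in R_2\setminus R_1$. Exchange these two pairs:
$$J_1=(R_1\cup\{(4,20)\})\setminus\{(18,15)\},\qquad J_2=(R_2\cup\{(18,15)\})\setminus\{(4,20)\}.$$
Every pair lies in as many of $J_1,J_2$ as of $R_1,R_2$.

**Lemma 6.** *The sets $J_1$ and $J_2$ are free over every field.*

*Proof.* Relation (3) involves $(18,15)$, and relation (4) involves $(4,20)$. It therefore suffices to show that each of $R_1\cup\{(4,20)\}$ and $R_2\cup\{(18,15)\}$ has only a one-dimensional space of relations.

View the right factors as $3\times3$ matrices. Each $p_l$ is supported on its first row. Each $q_l$ has zero first row and equal second and third rows. Each $z_l$ has equal first and second rows and zero third row.

*Flag 1.* The extra vector is $v_4\otimes w_{20}=(B_8-B_5)C_3$. It adds the new direction $C_3$ to the range of $\eta_1$. Comparing coefficients of $B_0,\dots,B_8$ in a relation gives
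$$\begin{aligned}
&[0]\ \ z_0+\alpha_0+\gamma_0+\zeta=0, &&[1]\ \ z_1+\alpha_1+\gamma_1+\zeta=0,\\
&[2]\ \ z_2+\alpha_2-\beta_1-\gamma_0-\zeta=0, &&[3]\ \ q_0+z_0+\delta_0=0,\\
&[4]\ \ q_1+z_1+\delta_1+\zeta=0, &&[5]\ \ q_2+z_2+\delta_2-\eta_1=0,\\
&[6]\ \ p_0-z_0+\alpha_3+\eta_0=0, &&[7]\ \ p_1-z_1+\beta_0-\delta_1+\delta_2-\zeta=0,\\
&[8]\ \ p_2-z_2+\beta_1+\eta_1=0.
\end{aligned}$$
The ranges of $q$ and $\delta$ meet only in zero. So do the ranges of $\alpha$ and $\gamma$.

1. The first row of [3] gives $z_0=0$. Hence $q_0=\delta_0=0$.
2. The second row of [0] gives $\zeta=0$. Hence $\alpha_0=\gamma_0=0$.
3. The second rows of [1] and [2] give $z_1=z_2=0$. Hence $\alpha_1=\gamma_1=0$ and $\alpha_2=\beta_1$. Then [4] gives $q_1=\delta_1=0$.
4. The third row of [8] gives $\beta_1=0$, so $\alpha_2=0$.
5. The second row of [8] and the first row of [5] give $\eta_1=0$. Hence $p_2=q_2=\delta_2=0$, and [7] gives $p_1=\beta_0=0$.
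6. The second row of [6] gives $\eta_0=0$.

What remains is $\alpha_3=-p_0$, which must be a multiple of $C_0+C_2$.

*Flag 2.* The extra vector is $v_{18}\otimes w_{15}=B_2C_6$. It adds the new direction $C_6$ to the range of $\eta_1$. The equations are
$$\begin{aligned}
&[0]\ \ z_0+\beta_0+\delta_0+\zeta=0, &&[1]\ \ z_1+\beta_0+\delta_1=0,\\
&[2]\ \ z_2-\beta_0-\delta_2+\eta_1-\zeta=0, &&[3]\ \ q_0+z_0+\alpha_0=0,\\
&[4]\ \ q_1+z_1+\alpha_1+\beta_1=0, &&[5]\ \ q_2+z_2-\alpha_2+\gamma_0=0,\\
&[6]\ \ p_0-z_0+\alpha_3-\delta_0+\eta_0=0, &&[7]\ \ p_1-z_1-\alpha_1-\beta_1+\gamma_1+\delta_2=0,\\
&[8]\ \ p_2-z_2+\alpha_2+\delta_2=0.
\end{aligned}$$
The ranges of $\alpha$ and $\beta$ meet only in zero. So do the ranges of $q$ and $\gamma$.

1. The third rows of [1], [3], [4] and [8] give $\delta_1=q_0=q_1=\delta_2=0$.
2. By [1], $\beta_0=-z_1$ has equal first and second rows. Comparing these rows in [0] gives $\zeta=0$. Its third row then gives $\delta_0=0$, so $z_0=-\beta_0$.
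3. By [3], $\alpha_0=\beta_0$. Hence $\alpha_0=\beta_0=z_0=z_1=0$.
4. Now [4] gives $\alpha_1=\beta_1=0$, and [7] gives $p_1=\gamma_1=0$.
5. The second row of [2] gives $z_2=0$. Hence $\eta_1=0$.
6. The second row of [8] and the first row of [5] give $\alpha_2=0$. Hence $p_2=q_2=\gamma_0=0$.
7. The third row of [6] gives $\eta_0=0$.

Again only $\alpha_3=-p_0$ remains, and it is a multiple of $C_0+C_2$. ∎

**Lower bound.** By Lemmas 1 and 6, every $S\subseteq[23]^k$ satisfies $|S|^2\le r_1(S)r_2(S)r_3(S)$. By the arithmetic–geometric mean inequality, each set in Lemma 3 has at most $M^{3/2}$ elements. Therefore
$$23^k\le\frac{Q+3M}{2M}\,M^{3/2},\qquad\text{that is,}\qquad Q\ge\frac{2\cdot23^k}{\sqrt M}-3M.$$
Lemma 4 gives the arithmetic lower bound. This completes the proof of Theorem 1. ∎

## Appendix

The following algorithm is Stapleton's scheme [16], with his numbering, after sign changes and two flips in the sense of [10]. The flips alter terms 8, 20 and terms 4, 14, and preserve the sum of each pair.

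The entries of the inputs are $A_0,\dots,A_8$ and $B_0,\dots,B_8$ in row-major order. The unit matrices of the output are $C_0,\dots,C_8$ in the same order.

| $i$ | $u_i$ | $v_i$ | $w_i$ |
|---|---|---|---|
| 0 | $A_1+A_2$ | $B_7$ | $C_1$ |
| 1 | $A_3-A_4+A_7$ | $B_4-B_7$ | $-C_4$ |
| 2 | $A_1-A_3$ | $B_0+B_1-B_2+B_4-B_7$ | $C_1-C_0-C_3$ |
| 3 | $A_0-A_3$ | $B_0-B_2$ | $C_0-C_1-C_6$ |
| 4 | $A_3+A_5$ | $B_8-B_5$ | $C_0+C_2+C_3+C_5$ |
| 5 | $A_7+A_8-A_4-A_5$ | $B_7$ | $C_7-C_8$ |
| 6 | $A_8$ | $B_7+B_8-B_2$ | $C_8$ |
| 7 | $A_7-A_4-A_5$ | $B_5+B_7$ | $C_8-C_4-C_7$ |
| 8 | $A_7$ | $B_3$ | $C_3+C_6$ |
| 9 | $A_1+A_5$ | $B_5+B_6-B_8$ | $C_0+C_2+C_3$ |
| 10 | $A_0-A_3+A_6+A_8$ | $B_6-B_2$ | $C_6-C_0-C_2$ |
| 11 | $A_6$ | $B_1$ | $C_7$ |
| 12 | $A_0+A_2-A_3-A_5+A_6+A_8$ | $B_6$ | $C_0+C_2$ |
| 13 | $A_0-A_1$ | $B_0+B_1-B_2$ | $C_1$ |
| 14 | $A_3$ | $B_2+B_5-B_8$ | $C_0+C_2+C_3+C_5$ |
| 15 | $A_0-A_3+A_6$ | $B_0-B_6$ | $C_6$ |
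| 16 | $A_7$ | $B_4+B_5$ | $C_4+C_7$ |
| 17 | $A_1+A_2$ | $B_8-B_6$ | $C_2$ |
| 18 | $A_6+A_8$ | $B_2$ | $C_6+C_8-C_0-C_2$ |
| 19 | $A_1$ | $B_0+B_1-B_2+B_3+B_4-B_5-B_6-B_7+B_8$ | $C_0+C_3$ |
| 20 | $A_4-A_1-A_7$ | $B_3$ | $C_3$ |
| 21 | $A_4+A_5$ | $B_5$ | $C_5+C_8-C_4-C_7$ |
| 22 | $A_3$ | $B_1+B_4-B_7$ | $C_1+C_4-C_0-C_3$ |
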